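# Gaussian RBF Kernels on Non-Hilbertian Length Spaces Have Infinite Negative Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the Gaussian radial basis function (RBF) kernel of an intrinsic distance is positive definite up to finitely many directions. Jayasumana et al. showed that this kernel is positive definite at all bandwidths exactly when the metric embeds isometrically in a Hilbert space. For length spaces, we derive the same embedding from a much weaker assumption: at one bandwidth, the number of negative eigenvalues of the kernel matrices is bounded. The negative index is therefore either zero at every bandwidth or infinite at every bandwidth, and no correction of finite rank can repair an indefinite Gaussian kernel. On a Riemannian manifold, the index is infinite on every open set that is not flat. We then count the negative eigenvalues on compact manifolds and on non-flat locally symmetric spaces. At every bandwidth, suitable sets of $N$ points produce at least $N/2-o(N)$ of them.

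## 1 Introduction

Covariance descriptors, linear subspaces, shapes and trees are usually compared by the length of a shortest path. A simple way to apply kernel methods to such data is to insert this distance in the Gaussian RBF,
$$k_\gamma(x,y)=\exp(-\gamma\,d^2(x,y)),\qquad \gamma>0.$$
The main theorem of Jayasumana, Hartley, Salzmann, Li and Harandi [1, Theorem 6.1] states that $k_\gamma$ is positive definite for all $\gamma$ if and only if the metric space embeds isometrically in an inner product space. Among complete Riemannian manifolds, this leaves only Euclidean spaces [1, Theorem 6.2].

A learning algorithm needs less than this. It works at one bandwidth, and a fixed number of negative directions could be removed by adding finitely many features or imposing finitely many linear constraints. One may thus hope to use the Gaussian kernel on a curved space even if it is never positive definite.

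In this paper, we show that this is impossible. If the kernel matrices of a length space have boundedly many negative eigenvalues at one bandwidth, then the space embeds isometrically in a Hilbert space (Theorem 6.2). We assume no smoothness, completeness, local compactness or curvature bound. For a large class of manifolds, including the two studied in [1], we further show that asymptotically half of the eigenvalues can be negative (Theorem 6.5).

## 2 Related Work

The characterization in [1] rests on a theorem of Schoenberg [2]. Feragen, Lauze and Hauberg [3] obtained a parallel flatness result for geodesic spaces, also assuming positive definiteness at all bandwidths. Fixed bandwidths and finite samples were raised as problems in [4].

The closest results exclude positive definiteness at every bandwidth on particular manifolds. This was done for the circle in [5] and for non-simply-connected closed manifolds in [6]. Da Costa, Mostajeran, Ortega and Said [7] treated compact symmetric spaces and those containing a hyperbolic 3-space, with numerical evidence for the remaining ones. These results assert that one negative eigenvalue exists. The general question recorded in [7] corresponds to index zero in our theorem, whereas we deal with every finite index. Other kernels behave differently: geodesic Matérn kernels on $2\times2$ positive definite matrices are valid at short length-scales [8].

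Learning with indefinite kernels is developed in [9]. Many negative eigenvalues have been observed in practice, for instance 731 out of 1500 in [10]. Kroshnin, Ma and Stepanov [11] study the signature of squared distance matrices. That signature does not govern our problem. On three segments glued at an endpoint, $d^2$ has finite rank, yet the Gaussian kernel has infinite negative index by Theorem 6.2.

We borrow three classical tools: the Pontryagin space factorization of a kernel [12], Bargmann's entire feature map for the Gaussian [13], and the method of differentials of Ax [14], as presented by Rosenlicht [15]. With a positive definite Gaussian kernel, the feature map is entire along each geodesic. With finite index, it also involves finitely many functions that are only known to be Lipschitz. Most of our work goes into controlling these functions.

## 3 Length Spaces and the Negative Index

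A metric space $(X,d)$ is a *length space* if $d(x,y)$ is the infimum of the lengths of the curves joining $x$ to $y$. By a *geodesic* we mean an isometric map from a compact interval into $X$. The space is *geodesic* if any two points are joined by one. We call $X$ *Hilbertian* if it embeds isometrically in a real Hilbert space. Riemannian manifolds are smooth, connected, without boundary and of positive dimension.

**Definition 3.1.** Let $\nu_\gamma(X,N)$ be the largest number of negative eigenvalues, counted with multiplicity, of a matrix $(k_\gamma(x_i,x_j))_{i,j=1}^N$ with $x_i\in X$. The **negative index** of $k_\gamma$ is $\nu_\gamma(X)=\sup_N\nu_\gamma(X,N)$.

Thus $k_\gamma$ is positive definite exactly when $\nu_\gamma(X)=0$. By eigenvalue interlacing, $\nu_\gamma(X,N)$ is nondecreasing in $N$.

In all proofs we rescale the metric so that $\gamma=1/2$, and write
$$G(t)=e^{-t^2/2},\qquad k(x,y)=G(d(x,y)).$$
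We denote by $\mathcal O$ the ring of entire functions of order at most two, and by $\mathbb F$ its field of fractions. The ring $\mathcal O$ is closed under differentiation, and every entire function in $\mathbb F$ belongs to $\mathcal O$.

## 4 Pontryagin Space Embedding of Geodesic Spaces

Throughout this section, $X$ is a geodesic space on which $k$ has finite negative index $\kappa$. We start with the standard factorization.

**Lemma 4.1.** *There are a real Hilbert space $\mathcal H=\mathcal H_+\oplus\mathbb R^\kappa$ and a Lipschitz map $\Phi=(\Phi_+,f):X\to\mathcal H$ such that*
$$k(x,y)=[\Phi(x),\Phi(y)],\qquad [\xi,\eta]:=\langle J\xi,\eta\rangle,\quad J=I\oplus(-I).$$
*The span of $\Phi(X)$ contains $0\oplus\mathbb R^\kappa$, and each $f_j$ is a finite linear combination of functions $k(p,\cdot)$.*

*Proof.* Extend $k$ bilinearly to finitely supported real measures. Choose $\mu_1,\dots,\mu_\kappa$ with $k(\mu_i,\mu_j)=-\delta_{ij}$, and set $f_j(x)=k(\mu_j,\delta_x)$. By maximality of $\kappa$, the form $k$ is nonnegative on the orthogonal complement of the $\mu_j$. Let $\mathcal H_+$ be the completion of that complement modulo null vectors, and let $\Phi_+(x)$ be the class of $\delta_x+\sum_jf_j(x)\mu_j$. Then
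$$\langle\Phi_+(x),\Phi_+(y)\rangle=k(x,y)+f(x)\cdot f(y).$$
It follows that $\|\Phi(x)-\Phi(y)\|^2=2-2k(x,y)+2|f(x)-f(y)|^2\le Cd^2(x,y)$. Finally, the linear extension of $\Phi$ sends $\mu_j$ to minus the $j$th basis vector of $\mathbb R^\kappa$. ∎

**Lemma 4.2.** *Let $\alpha:I\to X$ be a geodesic and put $a=f\circ\alpha$. There is a holomorphic map $\Psi$ from $\mathbb C\times\mathbb C^\kappa$ to the complexification of $\mathcal H$ such that*
$$\Phi(\alpha(t))=\Psi(t,a(t)),\qquad \|\Psi(z,w)\|\le e^{|z|^2}+2|w|.$$
*For $\xi\in\mathcal H$, we have*
$$[\xi,\Psi(z,w)]=E_\xi(z)+b(\xi)\cdot w,\tag{1}$$
*where $E_\xi\in\mathcal O$, the map $b:\mathcal H\to\mathbb R^\kappa$ is bounded and linear, and $b(\Phi(X))$ spans $\mathbb R^\kappa$. If $Q$ is a bounded quadratic form on $\mathcal H$, extended complex-bilinearly, then $Q(\Psi(z,w))$ is a polynomial in $w$ with coefficients in $\mathcal O$.*

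*Proof.* The map $g(z)=G(z)(z^n/\sqrt{n!})_{n\ge0}\in\ell^2$ is entire, with $\|g(z)\|=e^{(\operatorname{Im}z)^2}$. For real $s,t$, it satisfies $\langle g(s),g(t)\rangle=G(s-t)$. Hence the curves $(g(t),a(t))$ and $\Phi_+(\alpha(t))$ have the same inner products, and a partial isometry $V:\ell^2\oplus\mathbb R^\kappa\to\mathcal H_+$ maps the first to the second. Take
$$\Psi(z,w)=(V(g(z),w),w).$$
The spanning assertion follows from Lemma 4.1 and $b(0,w)=-w$. The other assertions are immediate. ∎

The next lemma recovers the squared distance algebraically from the feature vector. It depends on the first variation formula, which can fail in a geodesic space. We show that a failure would produce more than $\kappa$ functions of the form (1) that are independent modulo entire functions.

**Lemma 4.3.** *For every $p\in X$, there is a bounded quadratic form $Q_p$ on $\mathcal H$ such that*
$$Q_p(\Phi(x))=d^2(p,x)\,k^2(p,x)\qquad\text{for all }x\in X.$$

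*Proof.* All limits are taken along a fixed free ultrafilter on $\mathbb N$. For each $y\ne p$, fix a geodesic from $p$ to $y$. For large $n$, let $y_n$ be its point at distance $1/n$ from $p$. The vectors $v_{y,n}=n(\Phi(y_n)-\Phi(p))$ are bounded, so they have a weak limit $v_y$. Put
$$c_y(x)=\lim n\big(d(p,x)-d(y_n,x)\big).$$
If $d(p,z_n)\to r$, the mean value theorem gives
$$\lim\,[v_{y,n},\Phi(z_n)]=rG(r)\lim n\big(d(p,z_n)-d(y_n,z_n)\big).\tag{2}$$
In particular,
$$[v_y,\Phi(x)]=d(p,x)k(p,x)c_y(x).\tag{3}$$

*Step 1: for every geodesic $\sigma:[0,L]\to X$ starting at $p$, the function $c(r)=c_y(\sigma(r))$ is constant on $(0,L]$.*

This function is continuous by (3) and nondecreasing by the triangle inequality. If it is not constant, choose $0<r_1<\dots<r_{\kappa+2}<L$ with $c(r_1)<\dots<c(r_{\kappa+2})$.

Fix $j\le\kappa+1$. On a geodesic from $y_n$ to $\sigma(r_{j+1})$, let $z_n$ be the point at distance $r_{j+1}-r_j$ from $\sigma(r_{j+1})$. Then $d(p,z_n)\to r_j$, and
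$$d(p,z_n)-d(y_n,z_n)\ge r_{j+1}-d(y_n,\sigma(r_{j+1})).$$
By (2),
$$\lim\,[v_{y,n},\Phi(z_n)-\Phi(\sigma(r_j))]\ge r_jG(r_j)\big(c(r_{j+1})-c(r_j)\big)>0.$$
Since $\Phi$ is Lipschitz, this forces $\lim d(z_n,\sigma(r_j))>0$.

Let $\xi_j$ be the weak limit of $\Phi(z_n)-\Phi(\sigma(r_j))$, and define
$$h_j(t)=[\xi_j,\Phi(\sigma(t))]=\lim k(z_n,\sigma(t))-G(t-r_j).$$
We have just shown that $h_j(r_j)<0$. For $t\ge r_{j+1}$, on the other hand,
$$t-d(p,z_n)\le d(z_n,\sigma(t))\le t-r_j,$$
so $h_j(t)=0$. These two properties make $h_1,\dots,h_{\kappa+1}$ linearly independent.

By (1), applied to $\sigma$, some nontrivial combination of the $h_j$ is the restriction of an entire function. It vanishes on $[r_{\kappa+2},L]$, and hence everywhere. This contradiction proves Step 1.

*Step 2: construction of $Q_p$.*

For $x\ne p$, Step 1 and (3) give $[v_y,v_x]=\lim G(1/n)c_y(x_n)=c_y(x)$. Therefore
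$$[v_y,\Phi(x)]=d(p,x)k(p,x)[v_y,v_x],\qquad [v_x,v_x]=c_x(x)=1.$$
Let $P$ be the orthogonal projection onto the closed span $T$ of the $v_y$, and let $B=PJ|_T$. The first identity says that $PJ\Phi(x)=d(p,x)k(p,x)Bv_x$. By (3), we also have $PJ\Phi(p)=0$.

The self-adjoint operator $B$ differs from the identity by an operator of finite rank. It thus has a bounded pseudo-inverse $B^\dagger$, with $BB^\dagger B=B$. The form $Q_p(\xi)=\langle B^\dagger PJ\xi,PJ\xi\rangle$ has the required property. ∎

## 5 Theory of Exponentials over Function Fields

Lemmas 4.2 and 4.3 express both $k(p,\alpha(t))$ and its logarithm rationally in $a(t)$, with coefficients in $\mathcal O$. In this section, we collect three results that make use of this relation.

For fields $F\subset K$ of characteristic zero, let $\mathsf d:K\to\Omega_{K/F}$ be the universal $F$-linear derivation. We use the following facts from [14] and [15, Section 1].

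- **(R1)** $\mathsf du=0$ if and only if $u$ is algebraic over $F$.
- **(R2)** A derivation $\partial$ of $K$ with $\partial F\subset F$ induces an additive map $L_\partial$ on $\Omega_{K/F}$ satisfying $L_\partial(u\,\mathsf dv)=(\partial u)\,\mathsf dv+u\,\mathsf d(\partial v)$.
- **(R3)** Let $\lambda_0,\dots,\lambda_l\in F$ be linearly independent over $\mathbb Q$. If $U_j\in K^\times$ and $v\in K$ satisfy $\sum_j\lambda_j\,\mathsf dU_j/U_j+\mathsf dv=0$, then every $U_j$ is algebraic over $F$.

The first lemma follows the argument of Ax.

**Lemma 5.1.** *Let $\mathbb C\subset F\subset K$. Suppose that $K$ carries a family of derivations that preserve $F$ and whose common field of constants is $\mathbb C$. Let $(u_p,\ell_p)$ be any family of pairs in a subfield $F(w_1,\dots,w_\kappa)$, with $u_p\ne0$ and $\partial u_p=u_p\,\partial\ell_p$ for each of the derivations. Then the set of differentials $\mathsf du_p/u_p$ is countable.*

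*Proof.* The forms $\omega_p=\mathsf du_p/u_p-\mathsf d\ell_p$ lie in the $K$-span of the $\mathsf dw_j$. They satisfy $L_\partial\omega_p=\mathsf d(\partial u_p/u_p-\partial\ell_p)=0$.

Choose among them a basis $\omega_1,\dots,\omega_m$ of their $K$-span, and write $\omega_p=\sum_ic_i\omega_i$. Applying $L_\partial$ gives $\partial c_i=0$, so $c_i\in\mathbb C$.

Take a basis $1=\lambda_0,\dots,\lambda_l$ of the $\mathbb Q$-span of $1,c_1,\dots,c_m$. Write $Nc_i=\sum_jn_{ij}\lambda_j$ with integers $n_{ij}$ and $N>0$. The relation $N\omega_p-\sum_iNc_i\omega_i=0$ then has the form in (R3), with $U_0=u_p^N\prod_iu_i^{-n_{i0}}$. Hence $\mathsf dU_0=0$. This places $\mathsf du_p/u_p$ in the $\mathbb Q$-span of $\mathsf du_1/u_1,\dots,\mathsf du_m/u_m$. ∎

**Lemma 5.2.** *Let $\ell$ be a holomorphic germ such that $\ell$ and $u=e^\ell$ are both algebraic over $\mathbb F$. Then $\ell$ is algebraic over $\mathbb C(z)$, it has no poles over $\mathbb C$, and the mean of its branches is a polynomial of degree at most two.*

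*Proof.* Analytic continuation of $(\ell,u)$ gives a connected Riemann surface with a proper holomorphic map to $\mathbb C$, of finite degree $m$, on which both functions are meromorphic. The identity $u=e^\ell$ persists. A pole of $\ell$ would be an essential singularity of $u$, so both functions are holomorphic.

Take an equation $\sum_{i=0}^lc_iu^i=0$ with $c_i\in\mathcal O$ and $c_l\ne0$. Every branch satisfies $|c_lu|\le\sum_i|c_i|$. The elementary symmetric functions $s_j$ of the $m$ branches of $u$ are entire, and $c_l^js_j\in\mathcal O$. Thus $s_j\in\mathcal O$. Since $|u|\le1+\max_j|s_j|$, for large $R$ all branches satisfy
$$\operatorname{Re}\ell\le M:=R^{5/2}\qquad\text{on }|z|\le R.$$

We now adapt the Borel–Carathéodory argument. The branches of $\psi=\ell/(2M-\ell)$ have modulus at most one on this disc. Their elementary symmetric functions are holomorphic and bounded by $2^m$, and their values at $z=0$ tend to zero as $R\to\infty$. By the Schwarz lemma, their values at $z$ and at $0$ differ by at most $2^{m+1}|z|/R$.

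A monic polynomial with small lower coefficients has small roots. Hence there is $\eta>0$, depending only on $m$, such that $|\psi|\le1/2$ on $|z|\le\eta R$ for large $R$. On that disc, $|\ell|\le2M$.

All branches of $\ell$ are therefore $O(|z|^{5/2})$ at infinity. By Liouville's theorem, their elementary symmetric functions are polynomials, and their sum has degree at most two. ∎

We also recall a classical independence result.

**Lemma 5.3.** *Let $\ell_1,\dots,\ell_m$ be holomorphic on a disc and algebraic over $\mathbb C(z)$. If no two differ by a constant, then $e^{\ell_1},\dots,e^{\ell_m}$ are linearly independent over $\mathbb C$.*

*Proof.* Otherwise, take a shortest relation $\sum r_ie^{\ell_i}=0$ whose coefficients are nonzero algebraic functions. Divide by its first term and differentiate. The resulting relation is shorter, so all its terms vanish. Thus $e^{\ell_i-\ell_j}$ is algebraic for some $i\neq j$. However, the nonconstant function $\ell_i-\ell_j$ has a pole on its compact Riemann surface, where its exponential has an essential singularity. ∎

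## 6 Kernels on Length Spaces and Manifolds

In this section, we first prove the main theorem. We then specialize it to Riemannian manifolds and count negative eigenvalues.

### 6.1 The Gaussian RBF Kernel on Length Spaces

**Lemma 6.1.** *Let $X$ be a geodesic space on which $k$ has finite negative index. For every geodesic $\alpha:I\to X$ and every $p\in X$, the function $d^2(p,\alpha(t))$ is a polynomial in $t$ of degree at most two.*

*Proof.* Fix a nonconstant geodesic $\alpha$ and use the notation of Section 4. Write $b(p)$ for $b(\Phi(p))$, and set
$$u_p(t,w)=[\Phi(p),\Psi(t,w)],\qquad \ell_p(t,w)=-\frac{Q_p(\Psi(t,w))}{2u_p(t,w)^2}.$$
We call $(t,a(t))$ a *graph point*. At such a point,
$$u_p=k(p,\alpha(t))>0,\qquad \ell_p=-\tfrac12d^2(p,\alpha(t))=\log u_p.\tag{4}$$

*Step 1: an analytic manifold containing part of the graph.*

Let $S\subset I$ be any set of positive Lebesgue measure. Consider the connected real-analytic submanifolds $Z\subset\mathbb R\times\mathbb R^\kappa$ for which
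$$S_Z=\{t\in S:(t,a(t))\in Z\}$$
has positive measure. The whole space is one of them. Choose one of least dimension $r$. Necessarily $r\ge1$.

The zero set of a nonzero analytic function on a connected manifold is covered by countably many analytic submanifolds of lower dimension. Minimality of $r$ therefore gives the following principle.

> $(*)$ Let $h$ be analytic on a connected open set $Z'\subset Z$. If $h(t,a(t))=0$ on a subset of $S_{Z'}$ of positive measure, then $h=0$ on $Z'$.

The function $t$ is not constant on $Z$. By $(*)$, applied to the squared norm of its differential, this differential is nonzero at the graph points over almost all of $S_Z$. After shrinking $Z$, we may assume that it is a coordinate box with coordinates $(t,t_2,\dots,t_r)$.

Let $K$ be the field of fractions of the complex-valued real-analytic functions on $Z$. It contains $\mathbb F$, viewed as a field of functions of $t$. The coordinate derivations preserve $\mathbb F$, and their common constants are $\mathbb C$.

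By (4) and $(*)$, we have $u_p=e^{\ell_p}$ on some component of $\{u_p>0\}\subset Z$. Consequently $\partial u_p=u_p\,\partial\ell_p$ in $K$ for each coordinate derivation. Both $u_p$ and $\ell_p$ lie in $\mathbb F(w_1,\dots,w_\kappa)$. Lemma 5.1 now shows that $\{\mathsf du_p/u_p:p\in X\}\subset\Omega_{K/\mathbb F}$ is countable.

*Step 2: the coordinates $w_j$ on $Z$ are algebraic over $\mathbb F$.*

Suppose not. By (R1), the $K$-span of the $\mathsf dw_j$ admits a nonzero $K$-linear functional $\Lambda$. Clearing denominators, we may assume that the functions $h_j=\Lambda(\mathsf dw_j)$ are analytic on $Z$. By (1),
$$\Lambda(\mathsf du_p/u_p)=\frac{\sum_jb_j(p)h_j}{u_p}.$$
Evaluate the right side at a graph point of $Z$. By (4) and Step 1, the result is a continuous function of $p$ with countable range. Since $X$ is connected, it is constant.

For $p=\alpha(s)$, principle $(*)$ gives $u_p=G(t-s)\in\mathbb F$, so this constant is zero. As the vectors $b(p)$ span $\mathbb R^\kappa$, every $h_j$ vanishes at all graph points of $Z$. By $(*)$, every $h_j$ is zero, which contradicts $\Lambda\ne0$.

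The derivations $\partial/\partial t_i$ with $i\ge2$ annihilate $\mathbb F$, and hence also the algebraic elements $w_j$. Since $(t,w)$ is an immersion of $Z$, this forces $r=1$. Thus $Z$ is the graph of an analytic map $A_S$ on an interval. Its components are algebraic over $\mathbb F$, and $A_S=a$ on $S_Z$.

*Step 3: comparison of branches.*

The map $A_S$ continues analytically along all paths avoiding a closed discrete subset of $\mathbb C$. Let $A$ and $B$ be two such continuations defined on a common disc. We allow them to come from different choices of $S$.

Write $u_p^A(z)=u_p(z,A(z))$ and $\ell_p^A(z)=\ell_p(z,A(z))$, and similarly for $B$. By Steps 1 and 2 and Lemma 5.2, the functions $\ell_p^A,\ell_p^B$ are holomorphic and algebraic over $\mathbb C(z)$, and their exponentials are $u_p^A,u_p^B$. By (1),
$$e^{\ell_p^A}-e^{\ell_p^B}=b(p)\cdot(A-B).$$

As $p$ varies, these differences span a space of dimension at most $\kappa$. Finitely many of them form a basis, and only finitely many exponents occur in that basis. If $\ell_p^A-\ell_p^B$ is not constant, Lemma 5.3 shows that each of $\ell_p^A,\ell_p^B$ equals one of those exponents up to a constant. Hence only finitely many functions occur as
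$$(\ell_p^A-\ell_p^B)'=\frac{(u_p^A)'}{u_p^A}-\frac{(u_p^B)'}{u_p^B}.$$
At each point of the disc, the right side is continuous in $p$. It vanishes for $p=\alpha(s)$, because then $u_p^A=u_p^B=G(z-s)$. By connectedness of $X$, it vanishes for all $p$. Thus $\ell_p^A-\ell_p^B$ is always constant.

*Step 4: from sets of positive measure to the whole interval.*

Fix $p$. Apply Step 3 to the continuations of a single map $A_S$. All branches of $\ell_p^{A_S}$ differ from their mean by constants. By Lemma 5.2, $\ell_p^{A_S}$ is a polynomial of degree at most two. Applying Step 3 to two choices of $S$ shows that its derivative is an affine function $q$ that does not depend on $S$.

The Lipschitz function $\varphi(t)=-\frac12d^2(p,\alpha(t))$ agrees with $\ell_p^{A_S}$ on $S_Z$, so $\varphi'=q$ almost everywhere on $S_Z$. Every set $S$ of positive measure therefore contains a set of positive measure on which $\varphi'=q$. It follows that $\varphi'=q$ almost everywhere on $I$. Integration completes the proof. ∎

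The main theorem is as follows.

**Theorem 6.2.** *For a length space $(X,d)$, the following are equivalent.*

1. *$\nu_\gamma(X)<\infty$ for some $\gamma>0$.*
2. *$X$ is Hilbertian.*
3. *$k_\gamma$ is positive definite for all $\gamma>0$.*

*In particular, either $\nu_\gamma(X)=0$ for every $\gamma$, or $\nu_\gamma(X)=\infty$ for every $\gamma$.*

*Proof.* Conditions 2 and 3 are equivalent by [1, Theorem 6.1], and 3 implies 1. Assume 1.

We first reduce to geodesic spaces. Form the ultrapower of $X$: its points are bounded sequences, its distance is $\lim d(x_n,y_n)$ along a free ultrafilter, and sequences at distance zero are identified. It contains $X$ isometrically. It is geodesic, since constant-speed curves from $x_n$ to $y_n$ of length at most $d(x_n,y_n)+1/n$ define a shortest path in the limit. Its kernel matrices are limits of kernel matrices of $X$, so they have at most $\nu_\gamma(X)$ negative eigenvalues. We may thus assume that $X$ is geodesic.

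Let $\alpha$ be a nonconstant geodesic parametrized from $0$, and let $\beta$ be a geodesic from $\beta(0)=\alpha(0)$ to a point $p\ne\alpha(0)$. By Lemma 6.1, $D(s,t)=d^2(\beta(s),\alpha(t))$ has degree at most two in each variable. Interpolation shows that it is a polynomial in $(s,t)$.

By Lemmas 4.1 and 6.1, the components of $f\circ\alpha$ and $f\circ\beta$ belong to $\mathcal O$. By Lemma 4.2, both $\Phi\circ\alpha$ and $\Phi\circ\beta$ then extend to entire maps of order at most two. The identity $e^{-D/2}=[\Phi\circ\beta,\Phi\circ\alpha]$ extends to $\mathbb C^2$ and gives
$$-\operatorname{Re}D(s,t)\le C\big(1+|s|^{5/2}+|t|^{5/2}\big).$$
Restricting to a ray in $\mathbb C^2$ on which the top homogeneous part of $D$ is negative shows that $D$ has total degree at most two. The coefficient of $t^2$ is therefore independent of $s$. It equals one, because $D(0,t)=t^2$.

We have proved that $d^2(p,\alpha(t))-t^2$ is affine in $t$ for every $p$. If $m$ divides a geodesic from $x$ to $y$ at the fraction $\theta$, this says that
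$$(1-\theta)d^2(p,x)+\theta d^2(p,y)=d^2(p,m)+\theta(1-\theta)d^2(x,y).$$
By induction on the size of the support, every finitely supported probability measure $\mu$ has a point $m_\mu$ and a constant $V_\mu$ such that
$$\int d^2(p,x)\,d\mu(x)=d^2(p,m_\mu)+V_\mu\qquad\text{for all }p.$$
For two such measures, the integral of $d^2$ against $\mu\otimes\mu'$ is $d^2(m_\mu,m_{\mu'})+V_\mu+V_{\mu'}$. Its integral against $(\mu-\mu')\otimes(\mu-\mu')$ is thus $-2d^2(m_\mu,m_{\mu'})\le0$.

Hence $\sum c_ic_jd^2(x_i,x_j)\le0$ whenever $\sum c_i=0$. By Schoenberg's criterion ([2]; see [1, Theorem 5.4]), this inequality implies that $X$ is Hilbertian. ∎

The length assumption cannot be dropped. Every finite metric space has finite index. Moreover, the root Stein divergence on positive definite matrices gives a positive definite Gaussian kernel at some bandwidths but not at all of them [16].

### 6.2 Geodesic Distances and the Negative Index

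On a Riemannian manifold, the obstruction is local. Subsets below carry the restriction of the geodesic distance.

**Theorem 6.3.** *Let $\mathcal M$ be a Riemannian manifold and let $\gamma>0$.*

1. *If the curvature is nonzero at some point of an open set $U\subset\mathcal M$, then $\nu_\gamma(U)=\infty$.*
2. *If $\mathcal M$ is complete and is not isometric to a Euclidean space, then $\nu_\gamma(\mathcal M)=\infty$.*

*Proof.* Suppose that $\nu_\gamma(U)<\infty$ and let $o\in U$. A small strongly convex ball about $o$ is a geodesic space, so it is Hilbertian by Theorem 6.2. Its geodesics map to straight segments. For orthonormal $v,w\in T_o\mathcal M$ and small $s>0$, the quantity $d^2(\exp_osv,\exp_osw)$ is therefore proportional to $s^2$. Its Taylor expansion is $2s^2-\frac13\sec(v,w)s^4+O(s^5)$, so all sectional curvatures vanish at $o$.

For the second assertion, a finite index would make $k_\gamma$ positive definite for all $\gamma$. A complete manifold with this property is Euclidean [1, Theorem 6.2]. ∎

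### 6.3 The Proportion of Negative Eigenvalues

We next estimate $\nu_\gamma(\mathcal M,N)$, by an argument independent of Theorem 6.2. Call a sequence $\varepsilon_n\in(0,1)$ *moderate* if $\log(1/\varepsilon_n)=o(n\log n)$. Matrix norms are operator norms.

**Lemma 6.4.**

1. *If $s_i,t_j$ lie in a fixed bounded interval and $\varepsilon_n$ is moderate, then $(G(s_i-t_j))_{i,j=1}^n$ is within $\varepsilon_n$ of a matrix of rank $o(n)$.*
2. *Let $\alpha$ be a geodesic in a metric space $X$, and let $\varepsilon_n$ be moderate. Suppose that, for all large $n$, some matrix $F=(k(p_i,\alpha(t_j)))_{i,j=1}^n$ with $p_i\in X$ has $n-o(n)$ singular values at least $\varepsilon_n$. Then $\nu_{1/2}(X,N)\ge N/2-o(N)$.*

*Proof.* Write $G(s-t)=G(s)G(t)e^{st}$ and keep $q$ terms of the series for $e^{st}$. This gives rank at most $q$ and error $O(nC^q/q!)$. For each fixed $\eta>0$, the choice $q=\lceil\eta n\rceil$ makes the error eventually smaller than $\varepsilon_n$. This proves 1.

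For 2, the kernel matrix of the points $\alpha(t_j)$ and $p_i$ has the form
$$\begin{pmatrix}A&F^T\\F&B\end{pmatrix},\qquad A=(G(t_i-t_j)),\quad\|B\|\le n.$$
By 1, there is a subspace of $\mathbb R^n$ of dimension $n-o(n)$ on which both $|Fx|\ge\varepsilon_n|x|$ and $x^TAx\le\varepsilon_n^2|x|^2/(2n)$. For nonzero $x$ in this subspace, the quadratic form at $(x,-Fx/n)$ is at most $x^TAx-|Fx|^2/n<0$. This proves the claim for $N=2n$, and monotonicity covers odd $N$. ∎

**Theorem 6.5.** *Suppose that $X$ is either*

1. *a complete Riemannian manifold in which some two points are joined by two distinct minimizing geodesics, or*
2. *a nonempty open subset of a non-flat locally symmetric Riemannian manifold.*

*Then, for every $\gamma>0$,*
$$\nu_\gamma(X,N)\ge N/2-o(N)\qquad\text{as }N\to\infty.$$

*Proof of case 1.* Let $\sigma,\tau:[0,L]\to X$ be distinct minimizing geodesics from $p$ to $x$. For $s,t\in[0,L/4]$, define
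$$E(s,t)=d(\tau(s),\sigma(L-t))-(L-s-t).$$
The triangle inequality gives $0\le E(s,t)\le2\min(s,t)$.

We claim that $E(s,s)\ge cs$ for some $c>0$ and all small $s$. Otherwise $E(s_n,s_n)=o(s_n)$ along a sequence $s_n\to0$. Let $\eta_n$ be minimizing geodesics from $\tau(s_n)$ to $\sigma(L-s_n)$. A subsequence converges to a minimizing geodesic $\eta$ from $p$ to $x$. For fixed small $r>0$, we have $d(p,\eta_n(r))\ge L-d(\eta_n(r),x)$, and hence
$$d(p,\eta_n(r))-d(\tau(s_n),\eta_n(r))\ge s_n-E(s_n,s_n).$$
Since $d$ is smooth near $(p,\eta(r))$, the left side equals $s_n\langle\tau'(0),\eta'(0)\rangle+o(s_n)$. Thus $\eta'(0)=\tau'(0)$, and $\eta=\tau$. The same argument at $x$ gives $\eta=\sigma$. This contradiction proves the claim.

Now put $s_i=\rho^i$ for $1\le i\le n$, where $\rho>0$ is small, and consider
$$B_{ij}=G(L-s_i-s_j)-k(\tau(s_i),\sigma(L-s_j)).$$
On $[L/2,L]$, we have $0<c_1\le-G'\le1$. The matrix $(B_{ij}/\sqrt{s_is_j})$ therefore has diagonal entries at least $c_1c$, and off-diagonal entries of modulus at most $2\rho^{|i-j|/2}$. Its off-diagonal part has norm at most $4\sqrt\rho/(1-\sqrt\rho)$.

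Fix $\rho$ so that this bound is below $c_1c/2$. All singular values of $B$ are then at least $c_1c\rho^n/2$. By the first part of Lemma 6.4, the matrix $(k(\tau(s_i),\sigma(L-s_j)))$ has $n-o(n)$ singular values at least $c_1c\rho^n/4$. The second part of that lemma applies.

*Proof of case 2.* The curvature tensor is parallel and nonzero. Inside a small strongly convex ball in $X$, we can thus choose a geodesic $\alpha$, defined near $0$, and a parallel unit normal field $Y$ with $R(Y,\alpha')\alpha'=\lambda^2Y$. Here $\lambda\ne0$ is a real or purely imaginary constant.

The Jacobi field $s\mapsto\lambda^{-1}\sin(\lambda(s-t))Y(s)$ shows that the Hessian of $\frac12d^2(\cdot,\alpha(t))$ in the direction $Y(s)$ is $\lambda(t-s)\cot(\lambda(t-s))$. The first derivative in that direction vanishes. Uniformly for small $s,t$, we obtain
$$k\big(\exp_{\alpha(s)}(yY(s)),\alpha(t)\big)=G(t-s)-\tfrac12y^2h(t-s)+O(|y|^3),\tag{5}$$
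where $h(z)=\lambda z\cot(\lambda z)G(z)$. This meromorphic function has simple poles exactly at the nonzero integer multiples of $z_0=\pi/\lambda$. We use the pole at $z_0$ to bound a determinant from below, and then transfer the bound to real arguments.

Let $\xi_i=1+i/(2n)$ for $1\le i\le2n$. The inverse of the Cauchy matrix $\mathsf C=(1/(\xi_i+\xi_j))$ has entries $\theta_i\theta_j/(\xi_i+\xi_j)$, where
$$\theta_i=\frac{\prod_l(\xi_i+\xi_l)}{\prod_{l\ne i}(\xi_i-\xi_l)},\qquad|\theta_i|\le(8e)^{2n}.$$
All singular values of $\mathsf C$ are therefore at least $e^{-C_0n}$, for an absolute constant $C_0\ge1$.

Fix $\delta>0$ such that (5) holds for $|s|,|t|\le3\delta$ and $8\delta/|z_0|\le e^{-2C_0}$. Define
$$H(\zeta)=\big(h(\zeta+\delta\xi_i+\delta\xi_j)\big)_{i,j=1}^{2n}.$$
Expand $h$ at $z_0$, keeping its pole and the first $n$ terms of its regular part. This writes $H(z_0)$ as a fixed nonzero multiple of $\mathsf C$, plus a matrix of rank at most $n$, plus an error of norm $O(ne^{-2C_0n})$.

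For large $n$, it follows that $H(z_0)$ has $n$ singular values at least $e^{-Cn}$. Here and below, $C$ denotes constants independent of $n$. There are at most $16^n$ minors of order $n$. By the Cauchy–Binet formula, one such minor $\Delta_n(\zeta)$ of $H(\zeta)$ satisfies $|\Delta_n(z_0)|\ge e^{-Cn^2}$.

The function $\Delta_n$ is holomorphic outside the disjoint segments $lz_0-[2\delta,4\delta]$, $l\in\mathbb Z\setminus\{0\}$. Their complement is connected and contains both $z_0$ and $[0,\delta]$. Fix a relatively compact subdomain containing both. On it, $|\Delta_n|\le n!\,C^n$. The two-constants theorem gives $\omega\in(0,1)$, independent of $n$, such that
$$|\Delta_n(z_0)|\le\Big(\max_{[0,\delta]}|\Delta_n|\Big)^{\omega}(n!\,C^n)^{1-\omega}.$$
Consequently, there are real $s_i,t_j\in[-3\delta,3\delta]$ for which the $n\times n$ matrix $H_n=(h(t_j-s_i))$ satisfies $|\det H_n|\ge e^{-Cn^2}$.

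Put $\varepsilon_n=\exp(-n\sqrt{\log n})$. Since $\|H_n\|\le Cn$, only $O(n/\sqrt{\log n})$ singular values of $H_n$ can be smaller than $\varepsilon_n$. For the points $p_i=\exp_{\alpha(s_i)}(\varepsilon_n^2Y(s_i))$, equation (5) gives
$$\big(k(p_i,\alpha(t_j))\big)=\big(G(t_j-s_i)\big)-\tfrac12\varepsilon_n^4H_n+O(n\varepsilon_n^6).$$
By the first part of Lemma 6.4, this matrix has $n-o(n)$ singular values at least $\varepsilon_n^5/4$. The second part completes the proof. ∎

Case 1 includes every compact manifold. Indeed, let $x$ be a farthest point from $p$. If only one minimizing geodesic joined them, the first variation formula would provide a direction at $x$ in which $d(p,\cdot)$ increases.

The constant $1/2$ is optimal for case 1 in every dimension. The flat cylinder $S^1\times\mathbb R^{m-1}$ is the union of two Hilbertian half-cylinders. One of them contains at least half of any $N$ points, so a kernel matrix has at most $N/2$ negative eigenvalues.

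### 6.4 Kernels on $\operatorname{Sym}_d^+$ and $\mathcal G_n^r$

We now return to the two manifolds of [1]: the symmetric positive definite $d\times d$ matrices, and the Grassmann manifold of $r$-dimensional subspaces of $\mathbb R^n$.

**Corollary 6.6.** *Let $U$ be a nonempty open subset of $\operatorname{Sym}_d^+$, $d\ge2$, with the affine-invariant distance, or of $\mathcal G_n^r$, $n\ge3$ and $0<r<n$, with the arc length distance. Then $\nu_\gamma(U,N)\ge N/2-o(N)$ for every $\gamma>0$.*

*Proof.* Both manifolds are non-flat symmetric spaces, so case 2 of Theorem 6.5 applies. ∎

## 7 Consequences for Kernel-based Algorithms

Theorem 6.2 rules out the two repairs mentioned in the introduction. It also shows that the negative directions appear in random data.

**Corollary 7.1.** *Let $X$ be a non-Hilbertian length space and let $\gamma>0$.*

1. *There are no functions $g_1,\dots,g_m:X\to\mathbb R$ for which $k_\gamma(x,y)+\sum_lg_l(x)g_l(y)$ is positive definite.*
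2. *There are no functions $g_1,\dots,g_m$ such that $\sum_{i,j}c_ic_jk_\gamma(x_i,x_j)\ge0$ whenever $\sum_ic_ig_l(x_i)=0$ for all $l$.*
3. *Let $x_1,x_2,\dots$ be independent samples from a Borel probability measure that gives positive mass to every open ball. Almost surely, the number of negative eigenvalues of $(k_\gamma(x_i,x_j))_{i,j\le N}$ tends to infinity.*

*Proof.* Functions as in 1 or 2 would make every kernel matrix nonnegative on a subspace of codimension at most $m$. This would give $\nu_\gamma(X)\le m$, contrary to Theorem 6.2.

For 3, fix $m$ and choose a finite set whose kernel matrix has at least $m$ negative eigenvalues. This property persists when the points move within sufficiently small disjoint balls. Almost surely the sample meets all these balls, and from then on interlacing gives at least $m$ negative eigenvalues. ∎

## 8 Conclusion

We have shown that the Gaussian RBF kernel on a length space is either positive definite at all bandwidths or of infinite negative index at all bandwidths. For these spaces, a bound on the number of negative eigenvalues at one bandwidth can thus replace the hypothesis of [1, Theorem 6.1]. On compact manifolds and on non-flat locally symmetric spaces, asymptotically half of the eigenvalues can be negative. These results count negative eigenvalues and do not estimate their size. Whether $\nu_\gamma(X,N)$ grows linearly on every non-Hilbertian length space remains open.
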